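# When manipulated non-children matter for prediction: the exact rate of amplification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regression of a target on all other variables remains optimal after a manipulation, provided that neither the target nor any of its children is manipulated. We ask how much these otherwise harmless manipulations can amplify the error caused by one manipulated child. For linear Gaussian networks we determine the worst case up to a factor depending only on the condition number $\kappa$ of the correlation matrix. If variables are manipulated to typical values, and a directed path contains at most $d$ of them, the worst excess error is of order $\Lambda(\kappa)^d$. Here $1/\Lambda(\kappa)$ is the modular lambda function at nome $1/\kappa$, so $\Lambda(\kappa)>1$ for every $\kappa>1$. One manipulated child attains this order, and no number of children exceeds it. For $n$ variables and $\kappa=1+t/\log n$, the worst error tends to zero if $t<\pi^2$ and grows faster than any polynomial if $t>\pi^2$. For randomly chosen manipulations and large $\kappa$, the fraction of variables that can safely be manipulated is of order $1/\kappa$.

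**Keywords:** prediction, interventions, condition number, numerical range

## 1. Introduction

A regression learned in one population is often used in another in which some variables have been manipulated. Tillman and Spirtes (2010) studied the error that results from ignoring the manipulation. They showed that a predictor which uses the Markov blanket is unaffected unless the target or one of its children is manipulated. They associated large errors with many children being manipulated to unlikely values. In their simulations the error grew with the number of manipulated children, and also manipulating 5 or 10 random non-children made little difference.

Their theorem covers manipulated non-children only when no child is manipulated. We ask what happens otherwise: *by how much can manipulations that are harmless on their own amplify the harm done by one child?*

Large errors are easy to produce with extreme values or nearly collinear variables, so we control for both. We bound the condition number of the correlation matrix by $\kappa$. Our examples replace each manipulated variable by an independent draw from its own marginal distribution.

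The answer is that each further manipulated variable along a directed path can multiply the squared error by

$$\Lambda(\kappa)=\frac{\kappa}{16}\prod_{j\ge1}\left(\frac{1+\kappa^{1-2j}}{1+\kappa^{-2j}}\right)^{8}>1,\tag{1}$$

and that no larger growth rate is possible. In the networks attaining this rate, the target has no parents and one child. The manipulation preserves both the distribution of the target and the joint distribution of the manipulated variables.

Much later work identifies predictors that are stable under manipulations (Pfister et al., 2021; Subbaswamy et al., 2022; Kühne et al., 2026), or that are optimal against additive shifts of bounded size (Rothenhäusler et al., 2021). The closest quantitative result we know is that of Vankadara et al. (2022). They show that resampling one variable of a vector autoregression changes a forecaster's risk by at most $2\kappa-1$ times its excess risk, where $\kappa$ is the condition number of the autocovariance matrix. Their error comes from an imperfect forecaster, whereas ours is incurred by the exact regression. Our results show that the condition number alone does not control the latter under joint manipulations. Nandy et al. (2017) compute the effects of joint manipulations from Cholesky factors, as we do. A determinant bound on these factors gives an error of order at most $\kappa^{k}$ for $k$ manipulated variables. We know of no earlier determination of the true rate.

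Several of our tools come from other fields. The matrix $R$ in section 3 is a form of the relative gain in process control (Bristol, 1966). Its relations to condition numbers and to unstable zeros are known there (Grosdidier et al., 1985; Hovd and Skogestad, 1992). Agler et al. (2023) relate elliptical numerical ranges to operators with bounded norm and bounded inverse. The scale $1/\log n$ is familiar from the perturbation theory of Cholesky factors (Drmač et al., 1994).

Section 2 fixes terminology and states the classical results that we use. Section 3 proves matching upper and lower bounds and derives the threshold $\pi^2$. Section 4 treats randomly chosen manipulations, and section 5 concludes.

## 2. Formal preliminaries

Let $\mathcal G$ be a directed acyclic graph whose nodes $1,\dots,n$ are listed in a causal order. A *linear Gaussian network* is given by
$$X=BX+D\xi,\qquad \xi\sim\mathcal N(0,I),$$
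where $D$ is a positive diagonal matrix and $B_{ij}\ne0$ only if $j$ is a parent of $i$. Variables are standardized, so their covariance matrix $\Sigma$ has unit diagonal. For $\kappa>1$, a *$\kappa$-network* is one with $\lambda_{\max}(\Sigma)\le\kappa\,\lambda_{\min}(\Sigma)$. All norms are Euclidean or spectral.

Put $L=D^{-1}(I-B)$ and $A=L^{-1}$, so that $X=A\xi$ and $\Sigma=AA^\top$. An off-diagonal entry $(i,j)$ of $A$ or $L$ vanishes unless $j$ is an ancestor of $i$. The entry $A_{ii}=D_{ii}$ is an eigenvalue of $A$ and lies in a row of norm 1, so $\lambda_{\min}(\Sigma)\le D_{ii}^2\le1$. Also $\lambda_{\max}(\Sigma)\ge1$. In a $\kappa$-network we therefore have
$$\|A\|,\ \|L\|,\ \|D^{-1}\|,\ \|AD^{-1}\|\ \le\ \sqrt\kappa .\tag{2}$$

Fix a target $T$. A *manipulation* replaces the equations of a set $Z$ of nodes, $T\notin Z$, by $X_Z=W$, where $W$ is independent of $\xi$. We write $O$ for the complement of $Z$ and $X^M$ for the resulting random vector.

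- The *depth* of the manipulation is the largest number of nodes of $Z$ on one directed path of $\mathcal G$.
- Its *magnitude* is $\tau=\|E[WW^\top]\|$.
- *Resampling* $Z$ means taking $W\sim\mathcal N(0,I)$, which has magnitude 1.

Let $f$ and $f_M$ be the conditional expectations of the target given all other variables, before and after the manipulation. The *causal error* is
$$\Delta=E\big(f(X^M)-f_M(X^M)\big)^2 .$$
It is the excess mean squared error incurred by ignoring the manipulation, and is the quantity in figure 1b of Tillman and Spirtes (2010).

Let $\ell$ be column $T$ of $L$. It is supported on $T$ and its children, and $1\le\ell_T^2\le\|\ell_O\|^2\le\|\ell\|^2\le\kappa$. As functions of $x_T$, the densities before and after the manipulation are proportional to $\exp(-\|Lx\|^2/2)$ and $\exp(-\|(Lx)_O\|^2/2)$. Hence
$$x_T-f(x)=\frac{\ell^\top Lx}{\|\ell\|^2},\qquad x_T-f_M(x)=\frac{\ell_O^\top(Lx)_O}{\|\ell_O\|^2}.\tag{3}$$
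In particular, $f_M$ always has mean squared error at most 1, and $\Delta=0$ if no child is manipulated.

The *numerical range* of a square matrix $R$ is the set of values $x^*Rx$ over complex unit vectors $x$. We use the following published results.

**(a)** If $S$ is positive definite with condition number at most $\kappa$ and $\|x\|=1$, then $(x^*Sx)(x^*S^{-1}x)\le(\kappa+1)^2/(4\kappa)$. This is Kantorovich's inequality (Horn and Johnson, 2013).

**(b)** If $\phi$ is holomorphic near a compact convex set containing the numerical range of $R$, then $\|\phi(R)\|$ is at most $1+\sqrt2$ times the maximum of $|\phi|$ on that set (Crouzeix and Palencia, 2017).

**(c)** A conformal map of the unit disc onto a convex domain maps each smaller concentric disc onto a convex set (Duren, 1983).

**(d)** The elliptic modulus with nome $q\in(0,1)$ is
$$k(q)=4\sqrt q\,\prod_{j\ge1}\left(\frac{1+q^{2j}}{1+q^{2j-1}}\right)^4\in(0,1).$$
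Its square is the modular lambda function. It satisfies $k(q)=2\sqrt{k(q^2)}/(1+k(q^2))$. Moreover, $k(q)^2+k(q')^2=1$ when $\log q\,\log q'=\pi^2$ (Borwein and Borwein, 1987).

**(e)** The interior of the ellipse with foci $\pm1$ whose semiaxes sum to $\rho$ has a conformal map onto the unit disc which is real on the real axis and sends the foci to $\pm\sqrt{k(\rho^{-4})}$. This is Schwarz's map (Nehari, 1952).

Throughout, we put
$$m=\frac{\kappa+1}{2\sqrt\kappa},\qquad r=\frac{\kappa-1}{\kappa+1},\qquad w=k(1/\kappa),\qquad \Omega=\{z\in\mathbb C:|z|+|1-z|<m\}.$$
Then (1) says that $\Lambda=w^{-2}$.

The ellipse $2\Omega-1$ has $\rho=\sqrt\kappa$. By (d) and (e), the images of its foci are at pseudohyperbolic distance $w$. Composing with a real automorphism of the disc and inverting, we obtain a conformal map $g$ of the unit disc onto $\Omega$ with
$$g(0)=1,\qquad g(w)=0 .$$
This map has real Taylor coefficients and is decreasing on $[-1,1]$. The boundaries are analytic curves, so $g$ and $g^{-1}$ extend holomorphically across them.

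## 3. Amplification of errors under manipulations

Suppose first that the network consists of $T$ and one child, with correlation $r$. Resampling the child gives $f_M=0$ and $\Delta=r^2<1$. In a larger network, holding one variable at an assigned value disturbs the parents of the next manipulated variable, and these disturbances can accumulate. The matrix $A_{ZZ}^{-1}$, the inverse of the principal submatrix $A_{ZZ}$, records this accumulation.

**Lemma 1** *In a $\kappa$-network, every manipulation of a nonempty set $Z$ satisfies*
$$\Delta\le4(1-1/\kappa)(\kappa+\tau)\,\|A_{ZZ}^{-1}\|^2 .$$
*If $Z$ is resampled, then also $\Delta\ge\kappa^{-2}\|\ell_Z^\top A_{ZZ}^{-1}\|^2$.*

**Proof** The unmanipulated equations say that $(LX^M)_O=\xi_O$. Since $X^M_Z=W$, it follows that $(LX^M)_Z=A_{ZZ}^{-1}(W-A_{ZO}\xi_O)$. By (3),
$$(f_M-f)(X^M)=\frac{\ell_Z^\top A_{ZZ}^{-1}(W-A_{ZO}\xi_O)}{\|\ell\|^2}-\frac{\|\ell_Z\|^2\,\ell_O^\top\xi_O}{\|\ell\|^2\|\ell_O\|^2}.$$
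The second moment matrix of $W-A_{ZO}\xi_O$ has norm at most $\tau+\kappa$. We also have $\|\ell_Z\|^2/\|\ell\|^2\le1-1/\kappa$ and $\|A_{ZZ}^{-1}\|\ge1$. Each of the two terms therefore has second moment at most $(1-1/\kappa)(\kappa+\tau)\|A_{ZZ}^{-1}\|^2$, which gives the upper bound. For the lower bound, keep only the contribution of $W$, which is independent of $\xi$. ■

**Theorem 1** *In any $\kappa$-network, a manipulation of depth $d\ge1$ and magnitude $\tau$ has*
$$\Delta\le\frac{384(\kappa-1)(\kappa+\tau)}{(m-1)^2}\,\Lambda(\kappa)^d .$$

**Proof** Let $R=L_{ZZ}A_{ZZ}$. It has unit diagonal, and an off-diagonal entry $R_{ij}$ vanishes unless $j$ is an ancestor of $i$. A nonzero entry of $(R-I)^d$ would require $d+1$ nodes of $Z$ on one directed path. Thus $(R-I)^d=0$.

We claim that the numerical range of $R$ lies in $\overline\Omega$. Extend a unit vector $x\in\mathbb C^Z$ by zeros, and put $v=Ax$ and $y=L^\top x$. Then $y^*v=1$ and $x^*Rx=\sum_{i\in Z}\bar y_iv_i$. With $S=A^\top A$, which has the same eigenvalues as $\Sigma$, fact (a) gives
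$$|x^*Rx|+|1-x^*Rx|\le\sum_{i=1}^n|y_i||v_i|\le\|y\|\,\|v\|=\sqrt{(x^*S^{-1}x)(x^*Sx)}\le m .$$

Now let $h$ be holomorphic near the closed unit disc, with $h(\zeta)-1/g(\zeta)=O(\zeta^d)$ at 0. Then $h(g^{-1}(z))-1/z=O((z-1)^d)$ at 1. Since $(R-I)^d=0$, we have $R^{-1}=(h\circ g^{-1})(R)$, and (b) gives $\|R^{-1}\|^2\le6\max_{|\zeta|=1}|h|^2$. As $A_{ZZ}^{-1}=R^{-1}L_{ZZ}$, lemma 1 and (2) yield
$$\Delta\le24(\kappa-1)(\kappa+\tau)\max_{|\zeta|=1}|h(\zeta)|^2 .\tag{4}$$

Take
$$h(\zeta)=\frac{1-(\zeta/w)^d}{g(\zeta)} .$$
The numerator cancels the only zero of $g$, which is simple. On the unit circle $|g|+|1-g|=m$, so $|g|\ge(m-1)/2$ and $|h|\le4w^{-d}/(m-1)$. Substituting in (4) completes the proof. ■

At a given depth and magnitude, this bound does not depend on the size of the network or on the number of manipulated children. The next theorem shows that its growth rate is attained with one child.

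**Theorem 2** *For every $\kappa>1$ and $d\ge1$ there are a $\kappa$-network with at most $6d$ nodes and a set $Z$ of $d$ nodes such that*

*(i) $T$ has no parents and exactly one child, which belongs to $Z$;*

*(ii) the variables in $Z$ are mutually independent, so resampling preserves their joint distribution;*

*(iii) resampling $Z$ gives*
$$\Delta\ge\frac{r^2w(1-w^2)}{4\kappa^2m}\,\Lambda(\kappa)^d .$$

**Proof** We build a stationary process from $g$, extract a finite network, and compute its error.

*The process.* Let $\psi(\zeta)=(w-\zeta)/(1-w\zeta)$, which has modulus 1 on the unit circle. The functions $g/\psi$ and $(1-g)/\zeta$ are holomorphic and zero-free near the closed disc. Their values at 0 are $1/w>0$ and $-g'(0)>0$. Let $a$ and $b$ be their respective square roots that are positive at 0, and put
$$F(\zeta)=\begin{pmatrix}\psi a&-\zeta b\\ b&a\end{pmatrix}=\sum_{j\ge0}F_j\zeta^j .$$
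The matrices $F_j$ are real. The matrix $F_0$ is lower triangular with diagonal $(\sqrt w,\,1/\sqrt w)$. Since $\det F=g+(1-g)=1$, both $F$ and $F^{-1}$ have exponentially decaying coefficients.

On the unit circle, each row of $F$ has squared norm $|g|+|1-g|=m$. So $FF^*/m$ has unit diagonal and determinant $m^{-2}$, and its off-diagonal entries have modulus $\sqrt{1-m^{-2}}=r$.

For independent $\eta_t\sim\mathcal N(0,I_2)$, $t\in\mathbb Z$, define
$$(U_t,V_t)^\top=m^{-1/2}\sum_{j\ge0}F_j\eta_{t-j}.\tag{5}$$
This process has spectral density $FF^*/m$. Hence the $U_t$ are independent standard normal variables, and so are the $V_t$. By Parseval's identity, any square-summable combination of the $U_t$ has correlation at most $r$ in absolute value with any such combination of the $V_t$.

*The network.* For each of the $2d-1$ variables $U_1,V_1,\dots,U_{d-1},V_{d-1},U_d$, consider the part of (5) involving $\eta_s$ with $s\le0$. Using $F^{-1}$, write this part as a combination of $(U_s)_{s\le0}$ plus a combination of $(V_s)_{s\le0}$. Choose an orthonormal basis, with respect to covariance, for the span of the resulting $U$-combinations. Choose another for the span of the $V$-combinations. We call these basis elements the *initial variables*. There are at most $4d-2$ of them, and they are independent of $(\eta_t)_{t\ge1}$.

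Let $T$ and $T'$ be jointly standard normal with correlation $r$, independent of the process. Put $C=(U_d+T')/\sqrt2$. The variables of the network are, in order,
$$T,\quad\text{the initial variables},\quad U_1,V_1,\dots,U_{d-1},V_{d-1},\quad C .$$
The equation of each variable is its regression on its predecessors, with an edge for each nonzero coefficient.

The variables form two orthonormal groups. One consists of $C$ and the variables made from the $U_t$. The other consists of $T$ and the variables made from the $V_t$. The cross-covariance between $((U_t)_t,T')$ and $((V_t)_t,T)$ has norm at most $r$, and hence so does the cross-covariance between the two groups. The eigenvalues of $\Sigma$ therefore lie in $[1-r,1+r]$, and we have a $\kappa$-network.

The target is independent of the set of all variables other than $C$. Its only child is thus $C$, with $B_{CT}=r/\sqrt2$. Taking $Z=\{U_1,\dots,U_{d-1},C\}$ gives (i) and (ii).

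*The error.* Since $F_0$ is lower triangular with positive diagonal, induction on $t$ shows that the noise terms of $U_t$ and $V_t$, for $1\le t<d$, are the two coordinates of $\eta_t$.

Let $J$ be the $d\times d$ lower triangular Toeplitz matrix whose first column holds the first $d$ Taylor coefficients of $\psi a/\sqrt m$. Then $A_{ZZ}$ agrees with $J$ except in its last row, which is
$$\big(J_{d1}/\sqrt2,\ \dots,\ J_{d,d-1}/\sqrt2,\ D_{CC}\big).$$
Write $1/(\psi a)=\sum_j\gamma_j\zeta^j$ near 0. The matrix $J^{-1}$ is lower triangular Toeplitz with entries $\sqrt m\,\gamma_j$, and $J_{dd}=\sqrt{w/m}$. The last row of $A_{ZZ}^{-1}$ is therefore
$$\frac{\sqrt w}{\sqrt2\,D_{CC}}\big(\gamma_{d-1},\dots,\gamma_1,\sqrt2\,\gamma_0\big).$$
The only nonzero entry of $\ell_Z$ is $\ell_C=-r/(\sqrt2D_{CC})$, and $D_{CC}\le1$. Lemma 1 gives
$$\Delta\ge\frac{r^2w}{4\kappa^2}\sum_{j<d}\gamma_j^2 .\tag{6}$$

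The Taylor coefficients of $1/\psi$ are $1/w$ for $j=0$ and $(1-w^2)w^{-j-1}$ for $j\ge1$. The squares of the first $d$ of them sum to $1+(1-w^2)\Lambda^d$. These are also the first $d$ coefficients of $a(\zeta)\sum_{j<d}\gamma_j\zeta^j$. Since $|a|^2\le m$ on the unit circle, Parseval's identity gives
$$m\sum_{j<d}\gamma_j^2\ge(1-w^2)\Lambda^d .$$
With (6), this proves (iii). ■

Among manipulations of magnitude at most 1 and depth at most $d$, the worst causal error is therefore $\Lambda(\kappa)^d$, up to factors depending only on $\kappa$.

In the network of theorem 2, resampling the $d-1$ non-children causes no error. Resampling only the child causes an error bounded independently of $d$. Doing both causes an exponentially large error, although the constant prediction 0 has mean squared error 1. The unmanipulated parents of the child develop large variances, and the regression passes these on to the prediction.

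The graph in theorem 2 may be dense, but nearly the same rate occurs with bounded degree.

**Theorem 3** *Let $1<\Lambda'<\Lambda(\kappa)$. There are $c>0$ and a degree bound such that, for every $d$, some faithful $\kappa$-network obeying this degree bound has a set $Z$ of $d$ nodes which satisfies (i) of theorem 2 and whose resampling gives $\Delta\ge c\,(\Lambda')^d$.*

**Proof** Choose $\kappa'\in(1,\kappa)$ with $\Lambda(\kappa')>\Lambda'$, and take $F$, $m$, $r$ and $w$ for $\kappa'$. Let $\tilde F$ be the inverse of the degree $s$ Taylor polynomial of $F^{-1}$. Then $\tilde F(0)=F(0)$, and $\tilde F\to F$ uniformly near the closed disc as $s\to\infty$.

Using $\tilde F$ in (5) gives a vector autoregression of order $s$. Repeat the construction, taking $U_t,V_t$ for $-s<t\le0$ as the initial variables. Apart from $T\to C$, edges join variables at most $s$ time steps apart. Degrees are thus bounded independently of $d$.

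With $F$ in place of $\tilde F$, these variables have unit variances and condition number at most $\kappa'$. Replacing $F$ by $\tilde F$ changes their covariance matrix in norm by at most the uniform distance between the two spectral densities. So for one large $s$ and all $d$, standardization rescales each variable by a factor in $[1/2,2]$ and gives a condition number strictly below $\kappa$.

The function $F_{11}$ changes sign at $w$. For large $s$, therefore, $\tilde F_{11}$ has a real zero $\tilde w\in(0,1)$ with $\tilde w^{-2}>\Lambda'$. Write $\tilde F_{11}=\tilde\psi\tilde a$, where $\tilde\psi=(\tilde w-\zeta)/(1-\tilde w\zeta)$ and $\tilde a$ is bounded and holomorphic on the disc. The error calculation of theorem 2 now gives $\Delta\ge c\,\tilde w^{-2d}$, since standardization and the bound on $\tilde a$ affect only the constant.

Finally, the unfaithful parameters of a graph form a null set (Spirtes et al., 2000). Both $\Delta$ and the condition number are continuous in the parameters, so a small perturbation gives a faithful network, at the cost of halving $c$. ■

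The rate depends strongly on $\kappa$. From (1) and (d),
$$\Lambda(\kappa)=\frac\kappa{16}+\frac12+O(1/\kappa)\quad(\kappa\to\infty),\qquad 1-w^2\sim16\,e^{-\pi^2/\log\kappa}\quad(\kappa\to1).\tag{7}$$

| $\kappa$ | $2$ | $10$ | $e^\pi\approx23.1$ | $100$ |
|---|---|---|---|---|
| $\Lambda(\kappa)$ | $1.00001$ | $1.25$ | exactly $2$ | $6.76$ |

Weakly correlated systems thus need very long paths to amplify an error. We can say exactly how weak the correlations must be for the causal error to vanish uniformly over graphs and manipulated sets.

**Theorem 4** *Fix $t>0$ and let $\kappa=1+t/\log n$. Let $\Delta_n$ be the supremum of $\Delta$ over $\kappa$-networks with at most $n$ nodes and manipulations of magnitude at most 1. As $n\to\infty$,*
$$\Delta_n=O(1/\log n)\quad\text{if }t<\pi^2,\qquad\qquad \log\Delta_n=\Theta\big(n^{1-\pi^2/t}\big)\quad\text{if }t>\pi^2 .$$

**Proof** By (7), both $1-w$ and $\log\Lambda$ are of order $n^{-\pi^2/t}$. The logarithms of the prefactors in theorems 1 and 2 are $O(\log n)$ in absolute value. The case $t>\pi^2$ follows by using $d\le n$ in theorem 1 and $d=\lfloor n/6\rfloor$ in theorem 2.

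Let $t<\pi^2$ and $s=1-1/n$. For large $n$ we have $s<w$, so $x=g(s)$ lies in $(0,1)$. By (c), the image of $\{|\zeta|\le s\}$ under $g$ is convex. It is symmetric about the real axis, so it contains the real part of each of its points. Its real points form the interval $g([-s,s])$. Hence $|g|\ge x$ on $\{|\zeta|\le s\}$.

Write $1/g=\sum_jc_j\zeta^j$, and let $P_s(\theta)=\sum_{j\in\mathbb Z}s^{|j|}e^{ij\theta}\ge0$ be the Poisson kernel. For a manipulation of depth $d\le n$, put
$$h(\zeta)=s^{-d}\int_0^{2\pi}\frac{e^{id\theta}P_s(\theta)}{g(s\zeta e^{-i\theta})}\,\frac{d\theta}{2\pi}=\sum_{j\ge0}c_j\,s^{\,j-d+|j-d|}\,\zeta^j .$$
This function is holomorphic near the closed disc and agrees with $1/g$ through degree $d$. On the disc, $|h|\le s^{-n}/x\le4/x$. By (4), $\Delta_n=O(x^{-2}/\log n)$.

It remains to bound $x$ from below. For $y\in(0,1)$ and $z\in\partial\Omega$, the Cauchy–Schwarz inequality gives
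$$|z-y|^2=(1-y)|z|^2+y|1-z|^2-y(1-y)\ge(m^2-1)\,y(1-y).$$
Apply the Schwarz–Pick lemma to $\phi=g^{-1}$ on the largest disc about $y$ contained in $\Omega$. This yields
$$\frac{|\phi'(y)|}{1-\phi(y)^2}\le\frac1{\sqrt{(m^2-1)\,y(1-y)}} .$$
Integrating from 0 to $x$,
$$\operatorname{artanh}w-\operatorname{artanh}s\le\frac{2\arcsin\sqrt x}{\sqrt{m^2-1}} .$$
The left side is $\tfrac12(\pi^2/t-1)\log n+O(1)$, and $\sqrt{m^2-1}\sim t/(2\log n)$. Thus $\arcsin\sqrt x\ge(\pi^2-t)/8-o(1)$, and $x$ is bounded away from 0. ■

## 4. Randomly chosen manipulations

The manipulated sets in section 3 were chosen to do harm, whereas Tillman and Spirtes (2010) chose non-children at random. We now resample each variable other than $T$ independently with probability $p$, and write $\bar\Delta$ for the average of $\Delta$ over this choice. For small $p$ the dependence on depth disappears. The proof separates the mean effect of the manipulations from their fluctuations, as in mean-square analyses of control over unreliable channels (Elia, 2005).

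**Theorem 5** *If $p<1/(1+\kappa)$, then every $\kappa$-network satisfies*
$$\bar\Delta\le\frac{10\,\kappa^2p}{\big(1-(1+\kappa)p\big)^3}.$$
*If $p(1-p)\Lambda(\kappa)>1$, and in particular if $32/\kappa\le p\le1/2$, then there are $\kappa$-networks in which $\bar\Delta$ is exponentially large in the number of nodes.*

**Proof** Put $\varepsilon=1-(1+\kappa)p>0$ and write $LX^M=\xi+u$, where $u$ is supported on $Z$. By (3),
$$(f_M-f)(X^M)=\frac{\ell^\top u}{\|\ell\|^2}+\left(\frac{\ell^\top\xi}{\|\ell\|^2}-\frac{\ell_O^\top\xi_O}{\|\ell_O\|^2}\right).$$
Given $Z$, the term in parentheses has variance $\|\ell_O\|^{-2}-\|\ell\|^{-2}\le\|\ell_Z\|^2/\|\ell\|^2$. Its average over $Z$ is at most $p$.

To bound the other term, allow $T$ also to be resampled with probability $p$. Conditioning on $T\notin Z$ increases the expectation of a nonnegative quantity by a factor of at most $1/(1-p)\le2$. With expectations taken in this enlarged experiment,
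$$\bar\Delta\le2p+4\,\|E[uu^\top]\| .\tag{8}$$

Let $\delta_i$ be the indicator of $i\in Z$, and draw $W\sim\mathcal N(0,I_n)$ for all nodes. Put
$$X=A\xi,\qquad v=Du,\qquad N=AD^{-1}-I,\qquad Y=X-W+Nv .$$
Then $X^M-W=Y+v$, so $v_i=-\delta_iY_i$. As $N$ is strictly lower triangular, $Y_i$ depends only on $\xi$, $W$ and $\delta_1,\dots,\delta_{i-1}$. The variables $\mu_i=(\delta_i-p)Y_i$ therefore have mean zero, are uncorrelated with one another and with $X-W$, and satisfy $E\mu_i^2=p(1-p)EY_i^2$. With $H=(I+pN)^{-1}$, the identity $v=-pY-\mu$ gives
$$Y=H(X-W)-HN\mu,\qquad v=-H\big(p(X-W)+\mu\big).\tag{9}$$

Let $h$ be row $i$ of $HN$, so that $h_i=0$. Row $i$ of $H$ is $e_i^\top-ph$, and row $i$ of $H(I+N)$ is $e_i^\top+(1-p)h$. By (2), $\|I+N\|^2\le\kappa$, so
$$1+(1-p)^2\|h\|^2\le\kappa\,(1+p^2\|h\|^2).$$
Put $\nu=(1-p)^2-\kappa p^2$, which is positive. We obtain
$$\|h\|^2\le(\kappa-1)/\nu,\qquad \|e_i^\top-ph\|^2\le(1-2p)/\nu .$$
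For $\sigma=\max_iEY_i^2$, the first equation in (9) now gives
$$\nu\sigma\le(\kappa+1)+p(1-p)(\kappa-1)\sigma .$$
Since $\nu-p(1-p)(\kappa-1)=\varepsilon$, we have $\sigma\le(\kappa+1)/\varepsilon$.

Also $H^{-1}=(1-p)I+p(I+N)$, so $\|H\|\le(1-p-p\sqrt\kappa)^{-1}\le1/\varepsilon$. The second equation in (9), together with (2), gives
$$\|E[uu^\top]\|\le\frac{\kappa}{\varepsilon^{2}}\Big(p^2(\kappa+1)+p(1-p)\sigma\Big)\le\frac{\kappa(\kappa+1)p}{\varepsilon^3}.$$
With (8), this proves the first claim.

For the second claim, use the network of theorem 2. With probability $p^d(1-p)^{d-1}$, all of $U_1,\dots,U_{d-1},C$ are resampled and none of $V_1,\dots,V_{d-1}$ is. Resampling some initial variables as well does not change the trailing $d\times d$ block of the triangular matrix $A_{ZZ}^{-1}$, and $\ell$ vanishes on those variables. So (6) still holds on this event, and $\bar\Delta$ is at least a positive constant times $(p(1-p)\Lambda)^d$. The particular case follows because (1) gives $\Lambda>\kappa/16$. ■

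Thus, when a small random fraction of the variables is resampled, the causal error is at most proportional to that fraction. This holds however many children the target has and however deep the graph is.

## 5. Conclusions

Whether a manipulation can affect the regression of a target depends on whether a child is manipulated. Once one is, the worst-case error at a given magnitude is governed by the number of manipulated variables along a directed path, and it grows at exactly the rate $\Lambda(\kappa)$. Manipulating a single child, using only typical values, and working with a sparse graph of weakly correlated variables do not together guarantee a small error.

The results also give three conditions under which manipulations to typical values cause only a bounded error: the depth is bounded, the condition number is at most $1+t/\log n$ with $t<\pi^2$, or the variables are resampled at random at a rate below $1/(1+\kappa)$. Conditions of this kind may help to explain why Tillman and Spirtes (2010) saw no amplification in their simulations.

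We have considered only exact regressions in linear Gaussian networks without unmeasured common causes. Our bounds determine the growth rate but not the best prefactor. For random manipulations we have located the onset of unbounded error only up to a constant factor, and only for large $\kappa$. Its exact location remains open.
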